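# A Sharp Bound on Residual-Based Self-Adaptive Stepsizes for Split Variational Inclusion and Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial viscosity method of Ngwepe, Jolaoso, Aphane and Adenekan computes its stepsize from three residual norms. We determine how long a step any rule built from these three numbers can take. The answer is an explicit threshold, which depends on the averaging of the demicontractive mappings and on whether the first operator is a subdifferential. Under the usual assumptions, the method converges strongly if its steps stay below a fixed fraction of the threshold and above a fixed multiple of the original stepsize. If a rule exceeds the threshold at even one value of its arguments, then, for a constant averaging weight, the method has a nonconstant periodic run on a finite-dimensional problem with a unique solution. The threshold exceeds the classical bound whenever the residual of the first operator is nonzero. As a consequence, we find the critical relaxation parameter of the Moudafi–Thakur rule with a fixed resolvent parameter. Steps exactly at the threshold are not treated.

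**Keywords:** split variational inclusion; self-adaptive stepsize; demicontractive mapping; sharp threshold; periodic orbit

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $m_i:\mathcal H_i\to2^{\mathcal H_i}$ be maximal monotone, and let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inclusion problem (SVIP) [1] asks for a point of
$$\Omega=\{a\in\mathcal H_1:\ 0\in m_1(a),\ 0\in m_2(Ba)\}.$$
Fix $\sigma>0$, write $J_i=(I+\sigma m_i)^{-1}$, and put
$$f(a)=\tfrac12\|(I-J_2)Ba\|^2,\qquad T(a)=B^*(I-J_2)Ba,\qquad H(a)=(I-J_1)a.$$

Byrne et al. [2] proved weak convergence of
$$a_{n+1}=J_1\big(a_n-\tau_nT(a_n)\big)\tag{1}$$
for a constant stepsize in $(0,2/\|B\|^2)$. For split feasibility problems, López et al. [3] avoided the norm of $B$ by the Polyak-type rule
$$\tau=\eta\,\frac{f}{\|T\|^2},\qquad 0<\eta<4,\tag{2}$$
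which Tan, Qin and Yao [4] used for the SVIP. For proximal split problems, Moudafi and Thakur [5] brought in the residual of the first operator:
$$\tau=\eta\,\frac{f+\frac12\|H\|^2}{\|T\|^2+\|H\|^2}.\tag{3}$$
Their theorem, in which the first proximal parameter varies with the step, requires $\eta$ to stay below $4f/(f+\frac12\|H\|^2)$ along the iteration. Tang [6] used
$$\tau=\eta\,\frac{f}{\|T\|^2+\|H\|^2},\qquad 0<\eta<4.\tag{4}$$
Alakoya et al. [7] combined (4) with inertia and viscosity. Ngwepe et al. [8] then obtained strong convergence to a point of $\Omega$ that is also fixed by finitely many multivalued demicontractive mappings.

To compare these rules, put
$$s=\tau\|T\|,\qquad d=\frac{2f}{\|T\|},\qquad h=\|H\|.$$
Here $s$ is the length of the forward step. Under their stated conditions, all the rules above satisfy $s<2d$. Rule (4) spends an extra resolvent evaluation on $h$ and uses it to shorten the step. We ask how long the step can be once $h$ is known.

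It turns out that $h$ permits longer steps. For iteration (1), the sharp threshold is
$$d+\sqrt{d^2+h^2}\ \text{ in general},\qquad d+\sqrt{d^2+3h^2}\ \text{ if $m_1$ is a subdifferential}$$
(Theorem 3). For the method of [8], the threshold $s^*(d,h)$ also depends on the fixed point step, and is given by (6) below.

Theorem 1 proves strong convergence for steps that are at most a fixed fraction of $s^*$ and at least a fixed multiple of those in (4). Theorem 2 is the converse. It applies to every function of $(f,\|T\|,\|H\|)$, continuous or not: if the resulting step exceeds $s^*$ at a single point, then the method with constant averaging weight fails on some problem. Corollary 1 removes the side condition from (3), for a fixed resolvent parameter, and finds the critical value of $\eta$.

Steps beyond the classical range are known to be possible if the whole iteration is afterwards under-relaxed [9,10]. We change only the stepsize. The recent preprint [11] gives sharp conditions at the opposite end, where the parameters of split viscosity iterations vanish. To our knowledge, the thresholds obtained here are new.

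Three general ideas are borrowed. The decrease from one iteration pays for a deviation in the next, as in Sadeghi et al. [12]. Operators are built from finite monotone sets, as in Ryu et al. [13]. Convergence is disproved by cycles with circulant Gram matrices, as in Goujaud et al. [14].

## 2. Preliminaries

We use the following standard facts [15]. The maps $J_i$ and $I-J_i$ are firmly nonexpansive, and every firmly nonexpansive self-map of a Hilbert space is the resolvent of a maximal monotone operator. Every monotone set has a maximal monotone extension. If $F$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Fx_n\to0$, then $Fx=x$.

Firm nonexpansiveness gives
$$\langle T(a),a-q\rangle\ge2f(a)\qquad(q\in\Omega).\tag{5}$$
Thus, if $\Omega\ne\emptyset$, then $T(a)=0$ implies $f(a)=0$. In that case we set $d=s=0$.

Let $S$ have nonempty closed bounded values and a fixed point, and let $k\in[0,1)$. We call $S$ **$k$-demicontractive** if
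$$\|\chi-q\|^2\le\|x-q\|^2+k\operatorname{dist}(x,Sx)^2\qquad(\chi\in Sx,\ q\in\operatorname{Fix}S).$$
This is the Hausdorff-metric definition together with the condition $Sq=\{q\}$ assumed in [8]. The set $\operatorname{Fix}S$ is closed and convex, because it consists of the points $q$ with
$$2\langle\chi-x,x-q\rangle\le-(1-k)\|\chi-x\|^2\quad\text{for all $x$ and all }\chi\in Sx.$$
We say that $I-S$ is **demiclosed at zero** if $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n,Sx_n)\to0$ imply $x\in Sx$.

**Lemma 1** ([16])**.** *Let $V_n\ge0$ satisfy $V_{n+1}\le(1-\delta_n)V_n+\delta_nt_n$ for large $n$, where $\delta_n\in(0,1)$, $\sum\delta_n=\infty$ and $\limsup t_n\le0$. Then $V_n\to0$.*

We now define the threshold. In the **monotone case**, $m_1$ is any maximal monotone operator. In the **convex case**, it is the subdifferential of a proper lower semicontinuous convex function. In both cases $m_2$ is any maximal monotone operator. Given $\nu>0$, define $(\mu,\omega)$ as follows.

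| | $0<\nu<1$ | $\nu\ge1$ |
|---|---|---|
| monotone case | $(\nu,\ 1-\nu)$ | $(1,\ 0)$ |
| convex case | $(\nu,\ 1)$ | $(\min\{\nu,3-1/\nu\},\ 0)$ |

For $d,h,s\ge0$, with $x_+=\max\{x,0\}$, put
$$\psi_h(s)=\mu h^2+\omega(h-s)_+^2,\qquad Q_{d,h}(s)=s^2-2ds-\psi_h(s),$$
$$s^*(d,h)=\max\{s\ge0:\ Q_{d,h}(s)\le0\}.\tag{6}$$
Since $\omega\le1$, the function $Q_{d,h}$ is convex. It is therefore nonpositive exactly on $[0,s^*]$, and it vanishes at $s^*$. Also $s^*\ge2d$, with strict inequality if $h>0$.

Explicitly, $s^*=d+\sqrt{d^2+\mu h^2}$ if $\nu\ge1$ or $2d\ge(1-\nu)h$. Otherwise,
$$s^*=\frac{(\nu+\omega)h^2}{\omega h-d+\sqrt{(\omega h-d)^2+(1-\omega)(\nu+\omega)h^2}}.$$

## 3. Main Results

Our standing assumptions are the following. The mappings $S_1,\dots,S_r$ on $\mathcal H_1$ are $k$-demicontractive, each $I-S_i$ is demiclosed at zero, and
$$\Gamma=\Omega\cap\bigcap_{i=1}^r\operatorname{Fix}S_i\ne\emptyset.$$
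The operator $D$ is bounded and self-adjoint with $\langle Dx,x\rangle\ge\beta\|x\|^2$, and $g$ is $\alpha$-Lipschitz with $0\le\alpha<\beta$. The factor $\xi$ of [8] is absorbed into $g$. Since $D-g$ is Lipschitz and strongly monotone, there is a unique $p\in\Gamma$ with
$$\langle g(p)-Dp,a-p\rangle\le0\qquad(a\in\Gamma).\tag{7}$$

---

**Algorithm 1.** The method of [8] with a free stepsize.

**Step 0.** Choose $a_0,a_1\in\mathcal H_1$ and set $n=1$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|a_n-a_{n-1}\|\le\epsilon_n$, and set $v_n=a_n+\theta_n(a_n-a_{n-1})$.

**Step 2.** Choose $\tau_n\ge0$, and set $w_n=v_n-\tau_nT(v_n)$ and $b_n=J_1w_n$.

**Step 3.** Choose $\chi_{n,i}\in S_ib_n$, and set
$$z_n=\rho_{n,0}b_n+\sum_{i=1}^r\rho_{n,i}\chi_{n,i},\qquad a_{n+1}=\lambda_ng(a_n)+(I-\lambda_nD)z_n.$$
Increase $n$ by one and return to Step 1.

---

A **run** is any sequence obtained in this way. Write $s_n,d_n,h_n$ for the values of $s,d,h$ at $v_n$. Fix $\rho\in(k,1)$, put
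$$\nu=\frac{\rho-k}{1-\rho},$$
and let $s_n^*=s^*(d_n,h_n)$. We use these conditions:

- **(C1)** $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$.
- **(C2)** $\sum_{i=0}^r\rho_{n,i}=1$, $\rho_{n,0}\ge\rho$, and $\inf_n\rho_{n,i}>0$ for each $i$.
- **(C3)** $\epsilon_n/\lambda_n\to0$.
- **(C4)** There is $\gamma\in(0,1)$ such that, whenever $T(v_n)\ne0$,
$$\frac{\gamma f(v_n)}{\|T(v_n)\|^2+h_n^2}\le\tau_n\le\frac{(1-\gamma)s_n^*}{\|T(v_n)\|}.$$

**Remark 1.** We read [8] as its proof does, with one resolvent parameter and with $\inf\eta_n(4-\eta_n)>0$ in (4). Rule (4) then satisfies (C4), because $s^*\ge2d$. After finitely many iterations are discarded, Theorem 1 of [8] is a special case of Theorem 1 below.

### 3.1. Convergence Analysis

A step with $s>2d$ may increase the distance to a solution. The next lemma shows that a large value of $h$ must have been preceded by a large decrease, which can pay for that increase.

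**Lemma 2.** *Let $\nu>0$, $0\in m_1(q)$ and $w,z\in\mathcal H_1$. Put $b=J_1w$, $G=w-b$ and $e=z-b$. Then $\langle G,b-q\rangle\ge0$ and*
$$\|G\|^2+2\langle G,b-q\rangle+\nu\|e\|^2\ge\mu\|H(z)\|^2+\omega\|G\|^2.\tag{8}$$

**Proof.** We have $G\in\sigma m_1(b)$ and $H(z)\in\sigma m_1(J_1z)$. The first claim follows from monotonicity. Put $x=b-J_1z=H(z)-e$ and $P=\langle H(z),x\rangle$. Monotonicity also gives $P\le\langle G,x\rangle\le\|G\|\|x\|$, so
$$\|e\|^2=\|H(z)\|^2-2P+\|x\|^2\ge\|H(z)\|^2-\|G\|^2.$$
In the monotone case $\mu\le\nu$ and $\omega=1-\mu$, and (8) follows.

In the convex case write $\sigma m_1=\partial\varphi$. Since $q$ minimizes $\varphi$,
$$\langle G,b-q\rangle\ge\varphi(b)-\varphi(q)\ge\varphi(b)-\varphi(J_1z)\ge P.$$
Hence the left side of (8) is at least
$$A:=\|G\|^2+2P_++\nu\big(\|H(z)\|^2-2P+\|x\|^2\big).$$
If $\nu\le1$ or $P\le0$, then $A\ge\|G\|^2+\nu\|H(z)\|^2$, which suffices. Otherwise put $t=P/\|x\|$, so that $0<t\le\min\{\|G\|,\|H(z)\|\}$. Minimizing over $\|x\|$ in the second inequality below, we get
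$$A\ge t^2+\nu\|H(z)\|^2-2(\nu-1)t\|x\|+\nu\|x\|^2\ge\nu\big(\|H(z)\|^2-t^2\big)+(3-1/\nu)t^2.$$
The last expression is at least $\mu\|H(z)\|^2$. ∎

For a run satisfying (C2) and (C4), put
$$G_n=w_n-b_n,\qquad E_n=\sum_{i=1}^r\rho_{n,i}\|\chi_{n,i}-b_n\|^2,$$
$$R_n=\frac\gamma4\Big(\mu h_n^2+s_ns_n^*+\|G_n\|^2+(\rho-k)E_n\Big).$$
Let $\mu_1=(1-\frac{3\gamma}4)\mu$, $\mu_2=(1-\frac\gamma2)\mu$ and $\mu_3=(1-\frac\gamma4)\mu$.

**Lemma 3.** *Under (C2) and (C4), every $q\in\Gamma$ satisfies*
$$\|z_n-q\|^2+\mu_3\|H(z_n)\|^2\le\|v_n-q\|^2+\mu_1h_n^2-R_n.\tag{9}$$

**Proof.** We omit the index $n$. By (5) and $4\tau f=2ds$,
$$\|b-q\|^2+2\langle G,b-q\rangle+\|G\|^2=\|w-q\|^2\le\|v-q\|^2+s^2-2ds.$$
For $e=z-b$, the Cauchy–Schwarz inequality gives $\|e\|^2\le(1-\rho)E$. By demicontractivity,
$$\|z-q\|^2\le\|b-q\|^2-(1-k)E+\|e\|^2\le\|b-q\|^2-(\rho-k)E.$$
With $\Lambda=\|G\|^2+2\langle G,b-q\rangle+(\rho-k)E$, we obtain
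$$\|z-q\|^2\le\|v-q\|^2+s^2-2ds-\Lambda.\tag{10}$$
We have $(\rho-k)E\ge\nu\|e\|^2$. Also $\|G\|=\|H(w)\|\ge h-s$, because $H$ is nonexpansive. Lemma 2 therefore gives two lower bounds:
$$\Lambda\ge\mu\|H(z)\|^2+\omega(h-s)_+^2,\qquad \Lambda\ge\|G\|^2+(\rho-k)E.\tag{11}$$

If $s>0$, then (C4), the identity $Q_{d,h}(s^*)=0$ and the monotonicity of $\psi_h$ give
$$s^2-2ds=\frac s{s^*}\psi_h(s^*)-s(s^*-s)\le(1-\gamma)\psi_h(s)-\gamma ss^*.$$
The resulting inequality is trivial if $s=0$. Insert it into (10), and use the two bounds (11) with weights $1-\gamma/4$ and $\gamma/4$. The total coefficient of $\omega(h-s)_+^2$ is negative, and (9) follows. ∎

**Lemma 4.** *Assume (C2) and (C4). If $R_n\to0$ and $z_n\rightharpoonup\bar a$ along a subsequence, then $\bar a\in\Gamma$.*

**Proof.** We work along the subsequence. Since $s_n^2\le s_ns_n^*$, the quantities $h_n$, $s_n$, $\|G_n\|$ and $E_n$ tend to zero. Hence $b_n\rightharpoonup\bar a$ and $v_n\rightharpoonup\bar a$. By (C2) and demiclosedness, $\bar a$ is fixed by every $S_i$ and by $J_1$.

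We have $4\tau_nf(v_n)=2d_ns_n\le s_ns_n^*\to0$. Since $T(v_n)$ is bounded, (C4) gives
$$\gamma f(v_n)^2\le\tau_nf(v_n)\big(\|T(v_n)\|^2+h_n^2\big)\to0.$$
Thus $(I-J_2)Bv_n\to0$ and $Bv_n\rightharpoonup B\bar a$, so $J_2B\bar a=B\bar a$. ∎

**Theorem 1.** *Under the standing assumptions and (C1)–(C4), in either the monotone or the convex case, every run of Algorithm 1 converges strongly to the point $p$ of (7).*

**Proof.** Put $u=g(p)-Dp$ and
$$V_n=\|a_n-p\|^2+\mu_2\|H(a_n)\|^2,\qquad W_n=\|z_n-p\|^2+\mu_3\|H(z_n)\|^2.$$
Below, $n$ is large and $C$ denotes constants independent of $n$.

Since $\|v_n-a_n\|\le\epsilon_n\le1$ and $H$ is nonexpansive, Lemma 3 gives
$$W_n\le V_n-R_n+C\epsilon_n(1+V_n).\tag{12}$$
It follows that
$$\|z_n-p\|\le C\sqrt{1+V_n},\qquad\|a_{n+1}-z_n\|=\lambda_n\|g(a_n)-Dz_n\|\le C\lambda_n\sqrt{1+V_n}.\tag{13}$$

For $\lambda_n\le1/\|D\|$ we have $\|I-\lambda_nD\|\le1-\beta\lambda_n$. Write
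$$a_{n+1}-p=(I-\lambda_nD)(z_n-p)+\lambda_n\big(g(a_n)-g(p)\big)+\lambda_nu.$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the convexity of the square give
$$\|a_{n+1}-p\|^2\le(1-\beta\lambda_n)\|z_n-p\|^2+\alpha\lambda_nV_n+2\lambda_n\langle u,a_{n+1}-p\rangle.$$
Also $(1-\beta\lambda_n)\mu_3\ge(\mu_2+\mu_3)/2>\mu_2$. So Young's inequality and (13) give
$$\mu_2\|H(a_{n+1})\|^2\le(1-\beta\lambda_n)\mu_3\|H(z_n)\|^2+C\lambda_n^2(1+V_n).$$
Add these two estimates and use (12) and (13). With $\delta=\beta-\alpha>0$,
$$V_{n+1}\le(1-\delta\lambda_n)V_n+2\lambda_n\langle u,z_n-p\rangle-\tfrac12R_n+C(\lambda_n^2+\epsilon_n)(1+V_n).\tag{14}$$

By (C1) and (C3), $\lambda_n^2+\epsilon_n=o(\lambda_n)$. Thus (13), (14) and Young's inequality imply $V_{n+1}\le(1-\delta\lambda_n/2)V_n+C\lambda_n$. Hence $(V_n)$ and $(z_n)$ are bounded, and (14) becomes
$$V_{n+1}\le(1-\delta\lambda_n)V_n+\lambda_n\big(t_n+o(1)\big),\qquad t_n=2\langle u,z_n-p\rangle-\frac{R_n}{2\lambda_n}.$$

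Suppose that $t_n\ge c>0$ along a subsequence. Along it, $R_n=O(\lambda_n)\to0$, and we may assume $z_n\rightharpoonup\bar a$. By Lemma 4, $\bar a\in\Gamma$. But $2\langle u,\bar a-p\rangle\ge c$, which contradicts (7). Therefore $\limsup t_n\le0$, and Lemma 1 gives $V_n\to0$. ∎

### 3.2. Sharpness

A **rule** is any function $\Phi:(0,\infty)^2\times[0,\infty)\to[0,\infty)$. It sets $\tau_n=\Phi(f(v_n),\|T(v_n)\|,\|H(v_n)\|)$ whenever $T(v_n)\ne0$. We say that it **exceeds the threshold** if, at some point $(f_0,t,h)$,
$$s:=t\,\Phi(f_0,t,h)>s^*(d,h),\qquad\text{where }d=2f_0/t.\tag{15}$$
We shall construct a run along which the three residuals always equal $(f_0,t,h)$. The other values of $\Phi$ then play no role.

A **cycle** in a Euclidean space consists of an orthogonal map $U$ of finite order and four vectors $b_0,G_0,c_0,H_0$. We put $b_n=U^nb_0$, define $G_n,c_n,H_n$ in the same way, and set
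$$v_n=c_n+H_n,\qquad y_n=v_n-b_n-G_n,\qquad e_n=v_{n+1}-b_n.$$
The norms of these vectors do not depend on $n$. In the final example, $c_n$ will be $J_1v_n$, and $y_n$ will be the forward step $\tau_nT(v_n)$.

**Lemma 5.** *Let $d>0$, $h\ge0$ and $s>s^*(d,h)$. There are a cycle and a number $P\ge0$ with the following properties.*

*(a) $\|H_n\|=h$ and $\|y_n\|<s$.*

*(b) $\|G_n\|^2+2P+\nu\|e_n\|^2<s^2-2ds$.*

*(c) The set of all pairs $(b_n,G_n)$ and $(c_n,H_n)$ is monotone. For all $i,j$,*
$$\langle y_i-y_j,v_i-v_j\rangle\ge\tfrac12\|y_i-y_j\|^2,$$
*and $b_i=b_j$ implies $v_{i+1}=v_{j+1}$.*

*(d) In the convex case, $G_n$ and $H_n$ do not depend on $n$, and $\langle G_n,b_n-c_n\rangle=\langle H_n,b_n-c_n\rangle=P$.*

*In the convex case the cycle can be taken in $\mathbb R$ with $U=I$.*

**Proof.** The hypothesis says that $\psi_h(s)<s^2-2ds$. If $\nu\ge1$, then $\mu\ge1$, so $s>h$. Call the left side of (b) the cost. We build cycles with $\|H_n\|=1$, and then multiply all vectors by $h$ and $P$ by $h^2$.

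*Convex case.* Work in $\mathbb R$ with $U=I$, $c_0=0$ and $H_0=1$. Consider two choices.

- For $\kappa\in[0,1)$, take $b_0=P=0$ and $G_0=\kappa$. Then $|y_n|=1-\kappa$ and the cost is $\kappa^2+\nu$.
- For $\nu\ge1$, take $b_0=P=1-1/\nu$ and $G_0=1$. Then $|y_n|<1$ and the cost is $3-1/\nu$.

Both satisfy (c) and (d). If $\nu\ge1$, use the cheaper of the two, with $\kappa=0$. After scaling, its cost is $\mu h^2=\psi_h(s)$. If $\nu<1$, use the first, with $(1-\kappa)h<s$ and $\kappa h$ close to $(h-s)_+$. After scaling, its cost is as close to $\psi_h(s)$ as we wish.

*Monotone case.* Let $\kappa\in(0,1)$ and $N\ge2$. Let $U$ be the cyclic shift of $\mathbb R^N$, and let $x=(1,\kappa,\dots,\kappa^{N-1})$. Summing two geometric series gives
$$\langle x,U^jx\rangle=\frac{1-\kappa^N}{1-\kappa^2}\,(\kappa^j+\kappa^{N-j})\qquad(0\le j\le N).$$
Subtract from each coordinate of $x$ their mean, and normalize to obtain a unit vector $u_0$. Put $u_n=U^nu_0$. Then $\sum_{n=0}^{N-1}u_n=0$, and
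$$K_j:=\langle u_0,u_j\rangle=A(\kappa^j+\kappa^{N-j}-M),\qquad M=\frac1N\sum_{j=0}^{N-1}(\kappa^j+\kappa^{N-j}),$$
where $A>0$ is determined by $K_0=1$. In particular, $K_1\to\kappa$ as $N\to\infty$.

For $0\le j<N$,
$$\kappa K_j-K_{j+1}=A\big((1-\kappa)M-(1-\kappa^2)\kappa^{N-j-1}\big).$$
These numbers decrease with $j$ and have sum zero. Therefore
$$\sum_{j=0}^{m-1}(\kappa K_j-K_{j+1})\ge0\qquad(0\le m\le N).\tag{16}$$

The coordinates of $u_0$ sum to zero, so we can solve $(I-U)b_0=\kappa u_0$. Put
$$c_n=b_n,\qquad H_n=u_n,\qquad G_n=\kappa u_n,\qquad P=0.$$
For $0\le m<N$ we have $b_0-b_m=\kappa\sum_{j=0}^{m-1}u_j$. Hence
$$\langle b_0-b_m,u_0-u_m\rangle=\kappa(K_0-K_m)\ge0,$$
$$\langle b_0-b_m,\kappa u_0-u_m\rangle=\kappa\sum_{j=0}^{m-1}(\kappa K_j-K_{j+1})\ge0,$$
the latter by (16). After a power of $U$ is applied, these inequalities cover all pairs in the monotonicity claim of (c).

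Next, $v_n=b_n+u_n$ and $y_n=(1-\kappa)u_n$, so
$$\langle y_i-y_j,v_i-v_j\rangle\ge(1-\kappa)\|u_i-u_j\|^2\ge\|y_i-y_j\|^2.$$
Also $v_{n+1}=U\big(b_n+\kappa^{-1}(I-U)b_n\big)$ is determined by $b_n$. This proves (c).

Finally, $e_n=u_{n+1}-\kappa u_n$. The cost is $\kappa^2+\nu(1-2\kappa K_1+\kappa^2)$, which tends to $\nu+(1-\nu)\kappa^2$ as $N\to\infty$. If $\nu\ge1$, take $\kappa$ close to $1$. If $\nu<1$, take $(1-\kappa)h<s$ with $\kappa h$ close to $(h-s)_+$. For large $N$, the scaled cycle has cost close to $\psi_h(s)$ and satisfies (a) and (b). ∎

**Theorem 2.** *Fix $\sigma>0$, $r\ge1$, $0\le k<\rho<1$, and parameters satisfying (C1)–(C3) with $\rho_{n,0}=\rho$ for all $n$. Consider either the monotone or the convex case, and let $\Phi$ be a rule that exceeds its threshold.*

*Then there are finite-dimensional data of that case, satisfying the standing assumptions with $\Gamma=\{0\}$, for which Algorithm 1 with the rule $\Phi$ and $\theta_n=0$ has a nonconstant periodic run. The operator $B$ is a multiple of the identity, and the $S_i$ are continuous in the Hausdorff metric. In the convex case the space is $\mathbb R^5$ and $m_2$ is a normal cone operator.*

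**Proof.** Let $f_0,t,h,d,s$ be as in (15).

*Step 1: adjusting the cycle.* Take the cycle of Lemma 5. For a small $\delta>0$, multiply its vectors by $\sqrt{1-\delta^2}$ and $P$ by $1-\delta^2$. Form its orthogonal direct sum with two further cycles:

- In $\mathbb R^3$, take $U=I$, $b_0=0$, $G_0=(\delta,0,0)$, $H_0=(0,\delta h,0)$ and $c_0=(0,0,\delta)$. Here $y_n=(-\delta,\delta h,\delta)$ and $e_n=(0,\delta h,\delta)$.
- In $\mathbb R$, take $U=-1$, $c_0=\ell$, $b_0=-\ell$ and $G_0=H_0=0$. Here $y_n=2v_n=2(-1)^n\ell$ and $e_n=0$.

Both added cycles satisfy (c), and both satisfy (d) with $P=0$. So the sum satisfies (c), and also (d) in the convex case. It has $\|H_n\|=h$. For small $\delta$ it satisfies (b), and we can choose $\ell>0$ so that $\|y_n\|=s$.

There is a vector $q$ in the summand $\mathbb R^3$ with
$$\langle G_0,b_0-q\rangle=P,\qquad\langle H_0,c_0-q\rangle=0,\qquad\langle y_0,v_0-q\rangle=ds.$$
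Indeed, these equations can be solved in turn for the three coordinates of $q$. The second holds automatically if $h=0$.

Since $Uq=q$, replacing $b_0,c_0$ by $b_0-q,c_0-q$ translates all $b_n,c_n,v_n$ by $-q$. This preserves the properties above and gives, for all $n$,
$$\langle G_n,b_n\rangle=P,\qquad\langle H_n,c_n\rangle=0,\qquad\langle y_n,v_n\rangle=ds.\tag{17}$$

*Step 2: the operator $m_1$.* By (c) and (17), the pairs $(b_n,G_n)$, $(c_n,H_n)$ and $(0,0)$ form a monotone set. In the monotone case, let $\sigma m_1$ be a maximal monotone extension of it.

In the convex case, let $\sigma m_1=\partial\varphi$, where
$$\varphi(x)=\max\{0,\langle G_0,x\rangle,\langle H_0,x\rangle\}.$$
By (d) and (17), both linear forms equal $P\ge0$ at $b_n$ and vanish at $c_n$. So the graph of $\partial\varphi$ contains the same pairs.

In either case,
$$0\in m_1(0),\qquad H(v_n)=H_n,\qquad J_1(v_n-y_n)=b_n.$$

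*Step 3: the operators $m_2$ and $B$.* Put $L=t/\sqrt{2f_0}$, $B=LI$ and $x_n=v_n-(d/s)y_n$. Since $d/s<1/2$, property (c) and (17) give
$$\langle y_i-y_j,x_i-x_j\rangle\ge0,\qquad\langle y_n,x_n\rangle=0.$$
So the pairs $(Lx_n,L(d/s)y_n)$ and $(0,0)$ form a monotone set. Let $\sigma m_2$ be a maximal monotone extension of it.

In the convex case $U^2=I$, so $\langle y_0,x_1\rangle=\langle y_1,x_0\rangle\le0$. We may then take $m_2$ to be the normal cone operator of $\operatorname{conv}\{0,Lx_0,Lx_1\}$.

In either case $(I-J_2)Bv_n=L(d/s)y_n$. Since $Ld=\sqrt{2f_0}$ and $L^2d=t$, we get
$$f(v_n)=f_0,\qquad T(v_n)=(t/s)y_n,\qquad\|T(v_n)\|=t.$$
Thus the rule returns $\tau_n=s/t$, and Step 2 of the algorithm maps $v_n$ to $b_n$.

*Step 4: the mappings $S_i$.* Take squared norms in $v_n-y_n=b_n+G_n$. By (17) and (b),
$$\|b_n\|^2=\|v_n\|^2+s^2-2ds-\|G_n\|^2-2P>\|v_n\|^2+\nu\|e_n\|^2.$$
Since $\|v_n\|=\|v_{n+1}\|=\|b_n+e_n\|$, this says that $2\langle b_n,e_n\rangle+(1+\nu)\|e_n\|^2<0$. In particular $b_n\ne0$. Put $\hat\chi_n=b_n+e_n/(1-\rho)$, which by (c) depends only on the point $b_n$. As $1+\nu=(1-k)/(1-\rho)$, the last inequality is equivalent to
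$$\|\hat\chi_n\|^2<\|b_n\|^2+k\|b_n-\hat\chi_n\|^2.$$

The function $\vartheta\mapsto\|\vartheta\hat\chi_n\|^2-\|b_n\|^2-k\|b_n-\vartheta\hat\chi_n\|^2$ is convex and is negative at $0$ and $1$. So it is negative on $[0,1]$. By compactness and periodicity, there is $\varepsilon>0$ such that
$$\|\vartheta\chi\|^2<\|x\|^2+k\|x-\vartheta\chi'\|^2\tag{18}$$
for all $n$, all $\vartheta\in[0,1]$, all $x$ in the closed ball $\mathbb B(b_n,\varepsilon)$, and all $\chi,\chi'\in\mathbb B(\hat\chi_n,\varepsilon)$. We may assume that the balls about distinct points $b_n$ are disjoint. Define
$$Sx=\Big(1-\frac{\|x-b_n\|}{\varepsilon}\Big)\mathbb B(\hat\chi_n,\varepsilon)\quad\text{for }x\in\mathbb B(b_n,\varepsilon),\qquad Sx=\{0\}\quad\text{elsewhere}.$$

By (18), the balls $\mathbb B(b_n,\varepsilon)$ contain neither $0$ nor a fixed point of $S$. Hence $\operatorname{Fix}S=\{0\}$, and (18) shows that $S$ is $k$-demicontractive. It is continuous and the space is finite-dimensional, so $I-S$ is demiclosed at zero. Take every $S_i$ equal to $S$. Then $\Gamma=\{0\}$.

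*Step 5: the run.* Take $g=0$ and $D=\beta I$. For small $\beta\in(0,1)$, the points
$$\chi_{n,i}=\hat\chi_n+\frac{\beta\lambda_n}{(1-\rho)(1-\beta\lambda_n)}\,v_{n+1}$$
lie in $Sb_n$ for all $n$. With these choices $z_n=v_{n+1}/(1-\beta\lambda_n)$, so $a_{n+1}=v_{n+1}$. Starting from $a_0=v_0$ and $a_1=v_1$, we obtain $a_n=v_n$ for all $n$. This sequence is periodic, and its last coordinate is $(-1)^n\ell$. ∎

For every $\kappa\in(0,1)$, the rule $s=\kappa s^*(d,h)$ satisfies (C4). Theorems 1 and 2 therefore show that, for $\rho_{n,0}\equiv\rho$, the number $s^*$ is the pointwise supremum of the step lengths of all rules for which Algorithm 1 always converges.

### 3.3. The Basic Iteration and the Moudafi–Thakur Rule

Without the fixed point and viscosity steps, the counterexamples can be taken in the plane.

**Theorem 3.** *Consider iteration (1) with $\Omega\ne\emptyset$. Let $s^*=d+\sqrt{d^2+\mu h^2}$, where $\mu=1$ in the monotone case and $\mu=3$ in the convex case.*

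*(i) If (C4) holds with $v_n=a_n$, then $(a_n)$ converges weakly to a point of $\Omega$.*

*(ii) If a rule exceeds this threshold, then some solvable problem of the same case in $\mathbb R^2$ has an orbit that does not converge to a solution.*

**Proof.** (i) Here $z_n=b_n=a_{n+1}$ and $E_n=0$. Apply Lemma 2 with $e=0$ and let $\nu\to\infty$. This gives (8) with the stated $\mu$ and with $\omega=0$. The proofs of Lemmas 3 and 4 then apply with $\Gamma=\Omega$. In particular,
$$\|a_{n+1}-q\|^2+\mu_3h_{n+1}^2\le\|a_n-q\|^2+\mu_3h_n^2-R_n\qquad(q\in\Omega).$$
Hence $R_n\to0$, $h_n\to0$, and $\|a_n-q\|$ converges for every $q\in\Omega$. By Lemma 4, all weak cluster points lie in $\Omega$. Opial's lemma [15] gives weak convergence.

(ii) Use the notation of (15), so that $s^2-2ds>\mu h^2$. Take $B=LI$ with $L=t/\sqrt{2f_0}$.

In the monotone case, identify $\mathbb R^2$ with $\mathbb C$. For large $R>\max\{h,s\}$, the equation
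$$s^2-2d's=\frac{h^2R^2}{R^2-h^2}$$
defines a number $d'\in(d,s/2]$. Choose $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=d'/R$. Let $I-J_2$ be multiplication by $d\zeta/R$, which is firmly nonexpansive because $d'\ge d$. Let $\sigma m_1$ be multiplication by $ih/\sqrt{R^2-h^2}$. Then $\Omega=\{0\}$.

If $|a_n|=R$, the three residuals equal $(f_0,t,h)$, and
$$|a_{n+1}|^2=(R^2-2d's+s^2)(1-h^2/R^2)=R^2.$$
So the orbit stays on this circle.

In the convex case, let $\sigma m_1$ be the subdifferential of $(\xi_1,\xi_2)\mapsto h(\xi_1)_+$. Put $\ell=\frac12\sqrt{s^2-h^2}>0$ and
$$a_n=\big(h,(-1)^n\ell\big),\qquad y_n=\big(-h,2(-1)^n\ell\big),\qquad x_n=a_n-(d/s)y_n.$$
Then $\|y_n\|=s$, $\|H(a_n)\|=h$ and $J_1(a_n-y_n)=a_{n+1}$. Moreover,
$$\langle y_n,x_n\rangle=\tfrac12(s^2-2ds-3h^2)>0,\qquad\langle y_n,x_n-x_{n+1}\rangle=4\ell^2(1-2d/s)>0.$$
So $y_n$ is normal at $Lx_n$ to $\operatorname{conv}\{0,Lx_0,Lx_1\}$. Let $m_2$ be the normal cone operator of this set. Then $0\in\Omega$. As in Step 3 of the proof of Theorem 2, the residuals equal $(f_0,t,h)$ and $\tau_nT(a_n)=y_n$. Thus $(a_n)$ is an orbit of period two. ∎

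**Corollary 1.** *Use rule (3) in Algorithm 1 with a constant $\eta>0$. Assume the standing assumptions and (C1)–(C3), with $\rho_{n,0}\equiv\rho$. Put*
$$\eta^*=\begin{cases}4,&\nu\ge1,\\[2pt] 2(1+\nu),&\nu<1,\ \text{convex case},\\[2pt] \dfrac{4}{1-\nu+\sqrt{1-\nu+\nu^2}},&\nu<1,\ \text{monotone case}.\end{cases}$$
*If $\eta<\eta^*$, every run converges strongly to $p$. If $\eta>\eta^*$, some problem has a nonconstant periodic run. For iteration (1), weak convergence holds for $\eta<4$ and can fail for $\eta>4$.*

**Proof.** Solving $Q_{0,1}(s)=0$ shows that $\eta^*=4\kappa$, where $\kappa=\min\{1,s^*(0,1)\}$. For iteration (1), $\kappa=1$.

First take $\eta=\eta^*$ in (3). Then $\tau(\|T\|^2+h^2)=4\kappa f+2\kappa h^2$, so
$$2ds=4\tau f=\frac{s^2}\kappa+h^2\Big(\frac{\tau^2}\kappa-2\tau\Big)\ge\frac{s^2}\kappa-\kappa h^2.$$
Consequently,
$$Q_{d,h}(s)\le Q_{0,h}(s)-\big(s^2/\kappa-\kappa h^2\big)_+.$$
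The right side is nonpositive for $s\le\kappa h$, because $\kappa h\le s^*(0,h)$. For $s>\kappa h$, its derivative in $s$ is
$$2s+2\omega(h-s)_+-2s/\kappa\le2\max\{s,h\}-2s/\kappa\le0.$$
So $Q_{d,h}(s)\le0$, that is, $s\le s^*(d,h)$. For $\eta<\eta^*$, condition (C4) therefore holds with $\gamma=\min\{\eta,1-\eta/\eta^*\}$. Theorems 1 and 3(i) apply.

If $\eta>4$, the rule exceeds the threshold at $h=0$. If $\eta^*<\eta\le4$, take $\|T\|=h=1$ and let $f\to0$. Then $Q_{d,1}(s)\to Q_{0,1}(\eta/4)>0$, so the rule exceeds the threshold for small $f>0$. Theorems 2 and 3(ii) apply. ∎

**Remark 2.** The results have the following limits.

(i) They do not decide convergence for steps that equal or approach $s^*$. We also do not claim that the lower bound in (C4) is necessary.

(ii) The counterexamples concern fixed functions of the three current residual norms. They do not cover line searches, or rules that use earlier iterates or the angle between $T$ and $H$.

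(iii) The run in Theorem 2 uses particular selections $\chi_{n,i}\in S_ib_n$. Theorem 1, like the theorem of [8], holds for all selections.

## 4. Illustrations

Both examples are computed exactly.

**Example 1.** Longer steps can reduce the iteration count by an unbounded factor. Let $0<\varepsilon\le1/2$, and consider iteration (1) in $\mathbb C$ with $B=I$. Let $I-J_2=\varepsilon^2I$, and let $\sigma m_1$ be multiplication by $i\varepsilon/\sqrt{1-\varepsilon^2}$. Then $\Omega=\{0\}$, $d_n=\varepsilon^2|a_n|$, $h_n=\varepsilon|a_n|$, and
$$|a_{n+1}|=\sqrt{1-\varepsilon^2}\ \big||a_n|-s_n\big|.$$
Every choice with $0\le s_n\le2d_n$ gives $|a_{n+1}|\ge(1-3\varepsilon^2)|a_n|$. This includes (2), (4) and all constant stepsizes below $2/\|B\|^2$. Such a choice needs at least $1/(6\varepsilon^2)$ iterations to halve the error.

The rule $s_n=\frac12\big(d_n+\sqrt{d_n^2+h_n^2}\big)$ uses the same evaluations as (4), and by Theorem 3 it converges weakly on every solvable SVIP. Here it gives $|a_{n+1}|\le(1-\varepsilon/2)|a_n|$, so it halves the error within $\lceil2/\varepsilon\rceil$ iterations.

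**Example 2.** The critical relaxation depends on the averaging weights. Take quasi-nonexpansive mappings, so that $k=0$, and equal weights $\rho_{n,i}=1/(r+1)$. Then $\nu=1/r$.

For $r=1$, rule (3) converges for every $\eta\in(0,4)$. For $r=3$, the critical value is $8/3$ in the convex case and $4(\sqrt7-2)\approx2.583$ in the monotone case. Thus, with three mappings, $\eta=2.6$ is safe whenever $m_1$ is a subdifferential, but fails for some maximal monotone $m_1$. As $r\to\infty$, both critical values tend to $2$.

## 5. Conclusions

For rules based on $f$, $\|T\|$ and $\|H\|$, and a constant averaging weight, the step in the method of [8] can be lengthened to any fixed fraction of the threshold (6). Exceeding the threshold at a single point destroys the convergence guarantee. The residual $H$, which shortens the step in (4), in fact enlarges the admissible range. The boundary case and rules that use more information remain open.
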